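# AN $\tilde O(n^{3/8})$ AVERAGE BOUND FOR TRACING THE PATH OF CENTERS OF SYMMETRIC POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEMS WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

For a symmetric positive definite $n\times n$ matrix $M$, the equations

$$y=Mx+q,\qquad x_iy_i=\mu\quad(i=1,2,\dots,n)$$

which define the path of centers have $2^n$ solutions, one for each choice of the signs of the variables. We show that these solutions are the joint eigenvalues of $n$ symmetric matrices, and use this to bound the average cost of tracing them. For every such $M$ with condition number at most $\kappa$ and every $q$, a deterministic algorithm halves $\mu$ in $O(1+n^{3/8}(\log n)^{3/4}(\log\kappa)^{1/2})$ iterations on the average over the signs. An iteration solves $O(\log^2n)$ linear systems with one coefficient matrix. An initial point is found within the same average bound, up to powers of $\log n$ and $\log\kappa$. The underlying estimate on the speed of the path fails for nonsymmetric positive semi-definite matrices.

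Key words: Linear complementarity problem, path of centers, average complexity, sign-invariant model, noncommutative Khintchine inequality.

## 1. Introduction

The linear complementarity problem (LCP) with an $n\times n$ matrix $M$ and a vector $q\in R^n$ asks for a solution of

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1.1}$$

Kojima, Mizuno and Yoshise [9] solved it in polynomial time for positive semi-definite $M$ by means of the system

$$y=Mx+q,\qquad x_iy_i=\mu\quad(i=1,2,\dots,n). \tag{1.2}$$

If such an LCP has a positive feasible point, then (1.2) has exactly one positive solution for each $\mu>0$, the *center*, and it is continuously differentiable in $\mu$ [9, Theorems A.1–A.4]. Their algorithms follow the centers and halve $\mu$ in $O(\sqrt n)$ iterations. Each iteration solves a linear system whose matrix is $M$ plus a positive diagonal matrix.

The other solutions of (1.2) also have a meaning. Let $\sigma\in\{-1,1\}^n$ and $\Sigma=\mathrm{diag}(\sigma)$, and write LCP$(\sigma)$ for the problem with data $(\Sigma M\Sigma,\Sigma q)$. When $M$ is symmetric and positive definite, LCP$(\sigma)$ is the optimality condition of

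$$\text{minimize }\ \tfrac12x^TMx+q^Tx\quad\text{subject to }\ \sigma_ix_i\ge0\quad(i=1,2,\dots,n).$$

It has a positive feasible point, and its center, multiplied by $\Sigma$, is the solution $(x^\sigma(\mu),y^\sigma(\mu))$ of (1.2) with signs $\sigma$. Thus one system of equations carries $2^n$ paths of centers. We ask whether most of these paths can be difficult to trace at the same time.

Earlier work on the factor $\sqrt n$, and on averages of this kind, falls into four groups.

1. Worst-case bounds. For linear programs $n$ can be replaced by a rank, up to logarithms [11]. Exponents below $1/2$ are known for certain structured linear programs [18] and for symmetric M-matrices [20]. The recent bound of [14] is still of order $\sqrt n$ on positive semi-definite problems. Splitting methods avoid the dimension at the price of a factor $\sqrt\kappa$, where $\kappa$ is the condition number [7, 12].

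2. Anticipated behavior. Mizuno, Todd and Ye [15] obtained the exponent $1/4$ heuristically, by imposing a new probabilistic assumption at every iteration.

3. Random or perturbed data. The analyses [6, 21] estimate how far $\mu$ must be decreased. They retain the cost $\sqrt n$ of halving it.

4. Random signs. This is the classical model for the average number of pivots [1, 19]. Dedieu, Malajovich and Shub [4], and later De Loera, Sturmfels and Vinzant [5], treated the paths of all sign patterns of a linear program as one algebraic curve and bounded their average total curvature by $O(n)$. This is the work closest to ours, but it gives no iteration bound.

To our knowledge, no exponent below $1/2$ has been proved when only the signs are random and the dependence on $\kappa$ is logarithmic. Except in Section 2 and Appendix A, where positive semi-definiteness replaces (ii), we work under the following conditions.

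**Assumptions.** (i) $n\ge2$.

(ii) $M$ is symmetric and positive definite, and the ratio of its extreme eigenvalues is at most $\kappa$.

(iii) $\sigma$ is uniformly distributed on $\{-1,1\}^n$. The data $M$ and $q$ are fixed and otherwise arbitrary.

We write $E$ for expectation, $I$ for the identity matrix, $e$ for the vector of ones and $e_j$ for the $j$th unit vector. We put $X=\mathrm{diag}(x)$ and $Y=\mathrm{diag}(y)$. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural unless a base is shown.

Section 3 of [9] keeps the entries of the matrix $M+X^{-1}Y$ unchanged as long as they are accurate to a constant factor. This suggests measuring a path by the largest relative change of the ratios $x_i/y_i$. Define the vector $\theta(x,y)$ and the *speed* $v^\sigma(\mu)$ by

$$\theta_i(x,y)=\tfrac12\log(x_i/y_i),\qquad v^\sigma(\mu)=\Big\|\mu\frac{d}{d\mu}\theta(x^\sigma(\mu),y^\sigma(\mu))\Big\|_\infty .$$

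With primes for derivatives in $\mu$, (1.2) gives

$$\mu\theta_i'=\mu x_i'/x_i-\tfrac12,\qquad \mu x_i'y_i'=\tfrac14-(\mu\theta_i')^2. \tag{1.3}$$

Since $x'^Ty'\ge0$, we have $v^\sigma(\mu)\le\|\mu\theta'\|\le\sqrt n/2$. This order is attained even with $\kappa=3$. Our main result is that, under the Assumptions,

$$E\,v^\sigma(\mu)\le\tfrac12+7n^{3/8}(\log2n)^{3/4}(\log\kappa)^{1/2}\quad\text{for every }\mu>0. \tag{1.4}$$

This gains a power of $n$ whenever $\log\kappa\le n^c$ with a fixed $c<1/4$, and in particular for all polynomially conditioned matrices.

The proof attaches to each solution of (1.2) a vector indexed by the $2^n$ complementary bases. These vectors are mutually orthogonal, and each $\mu\theta_i'$ is a quadratic form in them whose coefficients depend only on $M$. An average over signs can therefore be bounded by a trace, which is evaluated over the bases instead.

Section 2 gives an algorithm whose iteration count is bounded by the integral of the speed. Section 3 states the average bounds, and Sections 4 and 5 prove them. Section 6 supplies an initial point. Appendix A gives a nonsymmetric positive semi-definite example with average speed $\Omega(\sqrt{n/\log n})$.

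## 2. The algorithm

In this section $M$ is positive semi-definite and the LCP has a positive feasible point. We call $(x,y)$ an *approximate center* for $(M,q,\mu)$ if

$$(x,y)>0,\qquad y=Mx+q,\qquad \|XYe-\mu e\|\le0.05\mu. \tag{2.1}$$

Such a point lies in the neighborhood $S_{\rm cen}(0.1)$ of [9].

We begin with a centering procedure. It is the Peaceman–Rachford iteration [12] combined with a projection, and its analysis is the usual contraction argument. The inputs are $(M,q,\mu)$ and a vector $\tilde\theta\in R^n$. Put

$$D=\mathrm{diag}(\exp\tilde\theta_i),\qquad a_i(z)=(z_i^2+4)^{1/2},\qquad z^0=0.$$

For $k=0,1,\dots,\lceil\log_2(20\sqrt n)\rceil$, solve

$$D^{-1}x+Dy=\sqrt\mu\,a(z^k),\qquad y=Mx+q, \tag{2.2}$$

and let $z^{k+1}$ be the projection of $w=(D^{-1}x-Dy)/\sqrt\mu$ onto $[-1,1]^n$. The procedure *succeeds* if the last $(x,y)$ satisfies (2.1), and then returns it. All the systems (2.2) have the coefficient matrix $M+D^{-2}$.

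**Theorem 1.** *Let $(x^*,y^*)$ be the center for $(M,q,\mu)$, and let $\theta^*=\theta(x^*,y^*)$.*

(a) *Every approximate center satisfies $\|\theta(x,y)-\theta^*\|_\infty\le0.03$.*

(b) *The procedure succeeds if $\|\tilde\theta-\theta^*\|_\infty\le0.48$.*

**Proof.** Put $r_i=(x_iy_i/\mu)^{1/2}\ge0.97$ and $\delta=\theta(x,y)-\theta^*$. The inequality $(x-x^*)^T(y-y^*)\ge0$ reads $\sum(r_i^2+1-2r_i\cosh\delta_i)\ge0$. Hence

$$0.97\|\delta\|^2\le\sum2r_i(\cosh\delta_i-1)\le\|r-e\|^2\le(0.05/1.97)^2,$$

which proves (a).

In (b), the vector with entries $z_i^*=2\sinh(\theta_i^*-\tilde\theta_i)$ lies in $[-1,1]^n$. The center solves (2.2) with $z^*$ in place of $z^k$, and gives $w=z^*$. The map $a$ has Lipschitz constant less than $1/2$ on the cube, so

$$\|w-z^*\|^2=\|a(z^k)-a(z^*)\|^2-4(x-x^*)^T(y-y^*)/\mu\le\|z^k-z^*\|^2/4.$$

Projection does not increase the distance to $z^*$. In the last step we therefore have $\|z^k-z^*\|\le0.05$ and $\|w-z^*\|\le0.025$. From $x_iy_i/\mu-1=((z_i^k)^2-w_i^2)/4$ we obtain

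$$\|XYe/\mu-e\|\le0.075\times2.025/4<0.05.$$

Thus $x_i$ and $y_i$ have the same sign, which is positive by (2.2). □

For use in Section 6 we allow the matrix to vary. Consider a family $(M(t),q,\mu(t))$, $0\le t\le T$, of problems of the above kind, where $T$ is a positive integer. Let $\theta(t)$ be the value of $\theta$ at the center. Assume that it is continuously differentiable and that

$$\|d\theta/dt\|_\infty\le\sqrt n/2. \tag{2.3}$$

The multiples of $1/N$, where $N=\lceil2\sqrt n\rceil$, are called grid points.

**Algorithm 1.** An approximate center $(x,y)$ for $t=0$ is given.

Step 0: Let $t=0$.

Step 1: If $t=T$, stop. Otherwise let $\tilde\theta=\theta(x,y)$ and $\bar t=\lfloor t\rfloor+1$.

Step 2: Apply the procedure with $\tilde\theta$ to the problem at $\bar t$. If it succeeds, let $t'=\bar t$ and go to Step 4.

Step 3: Regard $t$ as a success and $\bar t$ as a failure. By bisection, always with the same $\tilde\theta$, find a grid point $t'\in[t,\bar t)$ with success at $t'$ and failure at $t'+1/N$.

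Step 4: Replace $t$ by $t'$, and $(x,y)$ by the point obtained there. Go to Step 1.

**Theorem 2.** *Under* (2.3), *Algorithm 1 reaches an approximate center for $t=T$ in at most*

$$T+5\int_0^T\|d\theta/dt\|_\infty\,dt$$

*iterations. Each iteration solves $O(\log^2n)$ linear systems. If $M(t)$ is constant, these have the same coefficient matrix.*

**Proof.** At most $T$ iterations succeed at Step 2. In any other iteration, Theorem 1 gives $\|\theta(t'+1/N)-\theta(t)\|_\infty>0.45$. By (2.3), the last grid interval accounts for at most $0.25$ of this. Hence the integral over $[t,t']$ exceeds $0.2$, and these intervals do not overlap. An iteration calls the procedure $O(\log N)$ times. □

## 3. The average number of iterations

Let $B$ and $C$ denote subsets of $\{1,2,\dots,n\}$. We abbreviate $B\cup\{j\}$ and $B\setminus\{j\}$ to $B+j$ and $B-j$. Let $m_B=\det M_{BB}$, with $m_\emptyset=1$. Let $G_B$ be the $n\times n$ matrix which equals $(M_{BB})^{-1}$ on $B\times B$ and vanishes elsewhere. For $i,j\in C$, define

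$$h^{C,j}=\frac{G_Ce_j}{\sqrt{(G_C)_{jj}}},\qquad \rho^C_{ij}=\frac{(G_C)_{ij}}{\sqrt{(G_C)_{ii}(G_C)_{jj}}}.$$

Cramer's rule and block inversion give

$$(h_j^{C,j})^2=(G_C)_{jj}=m_{C-j}/m_C,\qquad G_C=G_{C-j}+h^{C,j}(h^{C,j})^T. \tag{3.1}$$

Put $\ell_i(B)=\log(G_{B+i})_{ii}$. By (3.1), for $j\ne i$,

$$\gamma_{ij}(B):=\ell_i(B+j)-\ell_i(B-j)=-\log\big(1-(\rho_{ij}^{B+i+j})^2\big)\ge(\rho_{ij}^{B+i+j})^2. \tag{3.2}$$

In particular $\gamma_{ij}=\gamma_{ji}\ge0$. The quantity that governs the average speed is

$$\Gamma(M)=2^{-n}\sum_B\max_id_i(B),\qquad\text{where }\ d_i(B)=\sum_{j\ne i}\gamma_{ij}(B).$$

**Theorem 3.** *Under the Assumptions, for every $q$ and every $\mu>0$,*

$$E\,v^\sigma(\mu)\le\tfrac12+2\big(\Gamma(M)\log2n\big)^{1/2}.$$

**Theorem 4.** *Under Assumptions* (i) *and* (ii), $\ \Gamma(M)\le10\,n^{3/4}(\log2n)^{1/2}\log\kappa$.

These theorems are proved in Sections 4 and 5. Together they give (1.4). The family with constant matrix and $\mu(t)=\mu_0\exp(-t)$ satisfies (2.3), so taking expectations in Theorem 2 yields the following.

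**Theorem 5.** *Let the Assumptions hold, and fix $\mu_0>0$ and a positive integer $T$. Start Algorithm 1 on LCP$(\sigma)$ from any approximate center with parameter $\mu_0$. The expected number of iterations needed to reach the parameter $\mu_0\exp(-T)$ is at most*

$$\big(3.5+35\,n^{3/8}(\log2n)^{3/4}(\log\kappa)^{1/2}\big)\,T.$$

**Remark.** The expectation in (1.4) cannot be replaced by a maximum. Let $M$ have unit diagonal, entries $M_{in}=M_{ni}=1/(2\sqrt{n-1})$ for $i<n$, and zeros elsewhere. Then $\kappa=3$. For $q=e-Me$ the center at $\mu=1$ is $(e,e)$, and $x'=(I+M)^{-1}e$ has last entry $(8-2\sqrt{n-1})/15$.

**Remark.** The curvature integral of Sonnevend, Stoer and Zhao [18] is taken with respect to $d\mu/\mu$, and its integrand is $\|(\mu x_i'y_i')_i\|^{1/2}$. By (1.3) this is at most $n^{1/4}(1/4+v^\sigma/2)^{1/2}$. Under the Assumptions its average is therefore $O(n^{7/16}(\log n)^{3/8}(\log2\kappa)^{1/4})$.

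## 4. Proof of Theorem 3

The proof rests on four lemmas. Put $s=\sqrt\mu$. For each $i$, define a symmetric matrix $\mathcal X_i$ of order $2^n$, indexed by subsets, by

$$(\mathcal X_i)_{B,B}=-(G_Bq)_i,\qquad(\mathcal X_i)_{C,C-j}=(\mathcal X_i)_{C-j,C}=s\,h_i^{C,j}\quad(j\in C),$$

all other entries being zero. The diagonal lists the complementary basic solutions, and the other entries list the directions of the principal pivots between them.

To a solution $(x,y)=(x^\sigma,y^\sigma)$ of (1.2) we attach the unit vector $\psi=\psi^\sigma$ whose entries are a common positive multiple of $\sqrt{m_B}\prod_{j\in B}(x_j/s)$. These entries are nonzero, and by (3.1)

$$\psi_C=\frac{x_j}{s\,h_j^{C,j}}\,\psi_{C-j}\qquad(j\in C). \tag{4.1}$$

The first lemma is an explicit instance of Atkinson's theory of definite multiparameter eigenvalue problems [2], applied to the singular matrices $\begin{pmatrix}x_i&s\\ s&y_i\end{pmatrix}$. Kummer and Vinzant [10] gave a related determinantal representation for reciprocal linear spaces.

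**Lemma 1.** *We have $\mathcal X_i\psi^\sigma=x_i^\sigma\psi^\sigma$ for all $i$ and $\sigma$. The vectors $\psi^\sigma$ form an orthonormal basis.*

**Proof.** Note that $G_CMe_j=e_j$ for $j\in C$. Multiplying the second identity of (3.1) by $Me_j$, with $C=B+j$, gives

$$(I-G_BM)e_j=h^{B+j,j}/h_j^{B+j,j}\qquad(j\notin B),$$

while the left side vanishes for $j\in B$. By (4.1) and $y_j=s^2/x_j$, the vector in $R^n$ with $i$th entry $(\mathcal X_i\psi)_B/\psi_B$ is

$$-G_Bq+\sum_{j\in B}y_jG_Be_j+\sum_{j\notin B}x_j\frac{h^{B+j,j}}{h_j^{B+j,j}}=G_B(y-q)+(I-G_BM)x=x.$$

If two sign patterns differ at $i$, their vectors belong to different eigenvalues of the symmetric matrix $\mathcal X_i$. Hence the $2^n$ vectors are orthogonal. □

**Lemma 2.** *Let $M$ and $s$ depend smoothly on a parameter in such a way that all the vectors $G_Bq$ are constant. Denote the derivative by a dot. Then*

$$\frac{\dot x_i}{x_i}=\sum_{C\ni i}\ \sum_{j\in C}b^C_{ij}\,\psi_{C-i}\psi_{C-j},\qquad\text{where }\ b_{ij}^C=\frac{2\,(s\,h_i^{C,j})^{\displaystyle\cdot}}{s\,h_i^{C,i}}.$$

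**Proof.** The matrix $M+X^{-1}Y$ is positive definite, so $x$ and $\psi$ are differentiable by the implicit function theorem. Differentiate $x_i=\psi^T\mathcal X_i\psi$. The terms containing $\dot\psi$ sum to $2x_i\psi^T\dot\psi=0$. Hence

$$\dot x_i=2\sum_C\sum_{j\in C}(s\,h_i^{C,j})^{\displaystyle\cdot}\ \psi_{C-j}\psi_C.$$

Only sets $C\ni i$ contribute. Now substitute (4.1), with the index $i$, for $\psi_C$. □

Call two sets *$i$-adjacent* if their symmetric difference is $\{i,j\}$ for some $j\ne i$, and call $j$ the *label* of the pair. The next lemma is a special case of the noncommutative Khintchine inequality [3, 13]. We include a direct proof. As usual, $(2k-1)!!=1\cdot3\cdots(2k-1)$.

**Lemma 3.** *Fix $i$. Let $W$ be a symmetric matrix with nonnegative entries, supported on $i$-adjacent pairs, whose rows have norm at most $1$. Then $\mathrm{tr}\,W^{2k}\le2^n(2k-1)!!$ for every $k\ge1$.*

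**Proof.** The entry $(W^{2k})_{BB}$ is the total weight of the closed walks of length $2k$ from $B$. In such a walk every label occurs an even number of times. Its steps can therefore be split into $k$ pairs with equal labels in each pair.

Fix one of the $(2k-1)!!$ pairings. Each assignment of labels to its pairs defines a closed walk from $B$. Write the weight of this walk as $P_1P_2$, where $P_1$ is the product over the earlier steps of the pairs and $P_2$ the product over the later steps.

We claim that $\sum P_1^2\le1$, the sum being over all assignments. Consider the pair that starts last. Its label affects only the last factor of $P_1$, and the starting set of that step is determined by the other labels. Summing over this label gives a squared row norm, which is at most $1$. Repeating the argument proves the claim.

Reading the walks backward from $B$ gives $\sum P_2^2\le1$ in the same way. Hence $\sum P_1P_2\le1$ for each pairing. □

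**Lemma 4.** *Let real numbers $b_{ij}^C$ and a set function $\Lambda$, none depending on $\sigma$, satisfy*

$$\sum_{j\ne i}(b_{ij}^{B+i+j})^2\le\Lambda(B)\quad\text{for all } i \text{ and } B. \tag{4.2}$$

*Put $\bar\Lambda=2^{-n}\sum_B\Lambda(B)$ and $Q_i(\psi)=\sum_{j\ne i}\sum_{C\ni i,j}b_{ij}^C\psi_{C-i}\psi_{C-j}$. Then*

$$E\max_i|Q_i(\psi^\sigma)|\le2(\bar\Lambda\log2n)^{1/2}.$$

**Proof.** Fix $i$. Different terms of $Q_i$ involve different $i$-adjacent pairs $\{C-i,C-j\}$. Name the members of each pair $B$ and $B'$ so that $\Lambda(B)\ge\Lambda(B')$, and put

$$(A_i)_{B,B'}=b_{ij}^C/\sqrt{\Lambda(B)},$$

with $0/0=0$. Let the other entries of $A_i$ vanish. Regarding $\Lambda$ as a diagonal matrix, we have

$$|Q_i(\psi)|=|(\Lambda^{1/2}\psi)^TA_i\psi|\le\|\Lambda^{1/2}\psi\|\,\|A_i\psi\|. \tag{4.3}$$

The first factor does not depend on $i$, and $E\|\Lambda^{1/2}\psi^\sigma\|^2=\bar\Lambda$ by Lemma 1.

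For the second factor, let $W=|A_i|+|A_i|^T$, with absolute values taken entrywise. We divided by the larger of the two values of $\sqrt\Lambda$, so (4.2) shows that $W$ satisfies the hypothesis of Lemma 3. By Jensen's inequality and Lemma 1,

$$E\|A_i\psi^\sigma\|^{2k}\le2^{-n}\,\mathrm{tr}(A_i^TA_i)^k\le2^{-n}\,\mathrm{tr}\,W^{2k}\le(2k-1)!!.$$

Summing the exponential series gives $E\exp(\|A_i\psi^\sigma\|^2/4)\le\sqrt2$. Consequently

$$E\max_i\|A_i\psi^\sigma\|^2\le4\log\sum_iE\exp(\|A_i\psi^\sigma\|^2/4)\le4\log2n.$$

The assertion follows from (4.3) and the Cauchy–Schwarz inequality. □

We can now prove Theorem 3. Apply Lemma 2 with $M$ fixed and the parameter $\log\mu$. Then $\dot s=s/2$ and $b_{ij}^C=\rho_{ij}^C$. Separating the terms with $j=i$ and using (1.3), we obtain

$$\mu\theta_i'=\Big(\sum_{B\not\ni i}\psi_B^2-\frac12\Big)+Q_i(\psi).$$

The term in parentheses lies in $[-1/2,1/2]$. By (3.2), condition (4.2) holds with $\Lambda(B)=\max_id_i(B)$, for which $\bar\Lambda=\Gamma(M)$. Lemma 4 finishes the proof.

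## 5. Evaluation of $\Gamma(M)$

This section proves Theorem 4. Put $K=\log\kappa$. Each $\ell_i$ is nondecreasing under inclusion by (3.2). Its values lie in an interval of length $K$, because the eigenvalues of a principal submatrix lie between the extreme eigenvalues of $M$. If $K=0$ then $\Gamma(M)=0$, so assume $K>0$.

The function $\Phi=\sum_j\ell_j$ is also nondecreasing, with values in an interval of length $nK$. The symmetry $\gamma_{ij}=\gamma_{ji}$ gives

$$d_i(B)=\Phi(B+i)-\Phi(B-i). \tag{5.1}$$

Thus $d_i$ is both the sum of all the increments of $\ell_i$ and a single increment of $\Phi$. The first description shows that $d_i$ cannot remain large for long when $B$ grows at random. The second shows that it does remain large unless $\Phi$ changes.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $B_p=\{j:U_j\le p\}$. In this section $E$ refers to these variables. We have $\Gamma(M)=E\max_id_i(B_{1/2})$. The following lemma uses the moment argument of Khas'minskii [8].

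**Lemma 5.** *Let $Z=\max_i\int_0^1d_i(B_p)\,dp$. Then $EZ\le4K\log2n$.*

**Proof.** Write $d_i=d_i^++d_i^-$, where $d_i^+(B)$ collects the terms with $j\notin B$ and $d_i^-(B)$ those with $j\in B$.

The process $B_p$ is Markov, and at time $r$ each absent index enters at rate $1/(1-r)\ge1$. Therefore

$$E\Big[\int_p^1d_i^+(B_r)\,dr\ \Big|\ B_p\Big]\le E[\ell_i(B_1)-\ell_i(B_p)\mid B_p]\le K.$$

Let $Z_i^+=\int_0^1d_i^+(B_p)\,dp$. Integrating out the latest time repeatedly, we get

$$E(Z_i^+)^k=k!\;E\int_{p_1<\dots<p_k}\ \prod_{l=1}^kd_i^+(B_{p_l})\,dp_1\cdots dp_k\le k!\,K^k.$$

Hence $E\exp(Z_i^+/(2K))\le2$, and so $E\max_iZ_i^+\le2K\log2n$.

When time runs backward, each present index leaves at rate $1/r\ge1$. The same argument then applies to $d_i^-$. □

Fix $\delta\in(0,1/2]$, and put $B=B_{1/2}$ and $\Delta=\Phi(B_{1/2+\delta})-\Phi(B_{1/2-\delta})$. If $i\notin B$ and $1/2\le p\le1/2+\delta$, then (5.1) and monotonicity give

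$$d_i(B)\le\Phi(B_p+i)-\Phi(B)=d_i(B_p)+\Phi(B_p-i)-\Phi(B)\le d_i(B_p)+\Delta.$$

If $i\in B$ and $1/2-\delta\le p\le1/2$, they give

$$d_i(B)\le\Phi(B)-\Phi(B_p-i)=d_i(B_p)+\Phi(B)-\Phi(B_p+i)\le d_i(B_p)+\Delta.$$

Averaging over $p$ in either case, we obtain

$$\max_id_i(B)\le Z/\delta+\Delta. \tag{5.2}$$

We estimate $E\Delta$ by the standard bound on the total influence of a monotone function (see [17]). The standard deviation of $\Phi(B_p)$ is at most $nK/2$, so

$$\frac d{dp}E\,\Phi(B_p)=\frac{\mathrm{Cov}(\Phi(B_p),|B_p|)}{p(1-p)}\le\frac{n^{3/2}K}{2\sqrt{p(1-p)}}.$$

Thus $E\Delta\le n^{3/2}K\arcsin2\delta\le\pi n^{3/2}K\delta$. Choose $\delta=\frac12n^{-3/4}(\log2n)^{1/2}$, which is at most $1/2$. Then (5.2) and Lemma 5 yield

$$\Gamma(M)\le(8+\pi/2)\,n^{3/4}(\log2n)^{1/2}K.$$

This proves Theorem 4.

## 6. An artificial family that supplies an initial point

The artificial problem in Section 6 of [9] has a nonsymmetric matrix, so Theorem 3 does not apply to it. We use instead the matrices $M_\tau=M+\tau I$, with $q=0$ and $\mu=1$. Adding $\tau I$ commutes with the sign changes and does not increase the condition number.

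In this section a dot denotes $\tau\,d/d\tau$. A solution $x$ of (1.2) for $(M_\tau,0,1)$ satisfies

$$\theta_i=\log|x_i|,\qquad x^TM_\tau x=n,\qquad(I+XM_\tau X)\dot\theta=-\tau X^2e.$$

Taking the inner product of the last equation with $\dot\theta$ gives

$$\|\dot\theta\|^2\le\tau\|X\dot\theta\|\,\|x\|-\tau\|X\dot\theta\|^2\le\tau\|x\|^2/4\le n/4.$$

Hence (2.3) holds when $\tau=\tau_0\exp(-t)$.

**Lemma 6.** *Under the Assumptions, $E\|\dot\theta\|_\infty=O(n^{3/8}(\log n)^{11/4}(\log2\kappa)^{1/2})$, uniformly in $\tau>0$.*

**Proof.** Lemma 2 applies to $M_\tau$ because $q=0$. Write $G=G_C(\tau)$ for the padded inverse formed from $M_\tau$, and $\rho_{ij}^C(\tau)$ for the corresponding coefficients. Since $\dot G=-\tau G^2$, we find

$$b_{ij}^C=-2\beta_{ij}+\beta_{jj}\,\rho_{ij}^C(\tau),\qquad\text{where }\ \beta_{ij}=\frac{\tau(G^2)_{ij}}{\sqrt{G_{ii}G_{jj}}}.$$

We have $0\preceq\tau^kG^{k+1}\preceq G$ for all $k\ge0$. Hence $0\le\beta_{jj}\le1$, and the terms with $j=i$ contribute at most $1$ to $|\dot\theta_i|$.

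To estimate $\beta_{ij}$, put $\tau_z=\tau(1+z/2)$ for $-1\le z\le1$, and consider

$$f(z)=\frac{G_C(\tau_z)_{ij}}{\sqrt{G_{ii}G_{jj}}}=\sum_{k\ge0}\Big(-\frac z2\Big)^k\frac{\tau^k(G^{k+1})_{ij}}{\sqrt{G_{ii}G_{jj}}}.$$

The coefficient of $z^k$ has absolute value at most $2^{-k}$. Let $P$ be the Taylor polynomial of degree $r=\lceil\log_2n\rceil$. Then $P'(0)=-\beta_{ij}/2$ and $|P-f|\le1/n$. Moreover $G_C(\tau_z)\preceq2G$, so $|f(z)|\le2|\rho_{ij}^C(\tau_z)|$.

Let $\langle\cdot\rangle$ denote the mean over $z\in[-1,1]$. The Legendre polynomials $L_k$ are orthogonal and satisfy $\langle L_k^2\rangle=1/(2k+1)$ and $|L_k'(0)|\le k$. Expanding $P$ in them and using the Cauchy–Schwarz inequality gives $P'(0)^2\le r^2(r+1)^2\langle P^2\rangle$. Therefore

$$\beta_{ij}^2\le4r^2(r+1)^2\big(8\langle\rho_{ij}^C(\tau_z)^2\rangle+2/n^2\big).$$

Let $\Lambda_\tau(B)$ be the value of $\max_id_i(B)$ for $M_\tau$. Since $(b_{ij}^C)^2\le8\beta_{ij}^2+2\rho_{ij}^C(\tau)^2$, condition (4.2) holds with

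$$\Lambda(B)=256\,r^2(r+1)^2\big(\langle\Lambda_{\tau_z}(B)\rangle+1\big)+2\Lambda_\tau(B).$$

Theorem 4, applied to each $M_{\tau_z}$, gives $\bar\Lambda=O(n^{3/4}(\log n)^{9/2}\log2\kappa)$. Now apply Lemma 4. □

For the complete algorithm we assume that $\kappa$ is known and that the data are scaled so that

$$\kappa^{-1}I\preceq M\preceq I. \tag{6.1}$$

In its description, $(M,q)$ denotes the instance actually given. The algorithm makes no use of $\sigma$.

**Algorithm 2.** A tolerance $\varepsilon>0$ is given.

Step 0: Let $\tau_0=20\sqrt n$, $\ \mu_0=1600n\kappa\|q\|^2+\varepsilon$, $\ x=\tau_0^{-1/2}e$ and $y=M_{\tau_0}x$.

Step 1: Apply Algorithm 1 to the family $(M_{\tau_0\exp(-t)},0,1)$ with $T=T_1=\lceil\log(800n^{3/2}\kappa)\rceil$.

Step 2: Apply the centering procedure to $(M,q,\mu_0)$, with $\tilde\theta$ the value of $\theta$ at the point found in Step 1.

Step 3: Apply Algorithm 1 to the family $(M,q,\mu_0\exp(-t))$ with $T=T_2=\lceil\log(2n\mu_0/\varepsilon)\rceil$.

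**Theorem 6.** *Let the Assumptions and* (6.1) *hold. For every $\sigma$, Algorithm 2 finds a feasible point of LCP$(\sigma)$ with $x^Ty\le\varepsilon$. The expected number of linear systems that it solves is*

$$O\Big(n^{3/8}(\log n)^5(\log2\kappa)^{1/2}\log\big(n\kappa(1+\|q\|^2/\varepsilon)\big)\Big).$$

**Proof.** At Step 0 we have $\|XYe-e\|=\|Me\|/\tau_0\le0.05$. Since $x>0$, this is an approximate center.

Step 1 ends at a value $\tau_1\le1/(40n\kappa)$. Let $\bar x$ be the exact center there, so that $\|\bar x\|^2\le n\kappa$. The point $\hat x=\sqrt{\mu_0}\,\bar x$, $\hat y=M\hat x+q$ satisfies

$$\hat x_i\hat y_i/\mu_0-1=-\tau_1\bar x_i^2+\bar x_iq_i/\sqrt{\mu_0}.$$

These residuals have norm at most $1/40+1/40$. Hence $(\hat x,\hat y)$ is an approximate center for $(M,q,\mu_0)$. Also

$$|\theta_i(\hat x,\hat y)-\log\bar x_i|=\tfrac12|\log(\hat x_i\hat y_i/\mu_0)|\le0.03.$$

Two applications of Theorem 1(a) now show that $\|\tilde\theta-\theta^*\|_\infty\le0.09$ in Step 2, so that step succeeds.

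The final point has $x^Ty\le1.05\,n\mu_0\exp(-T_2)\le\varepsilon$. The expected cost of Step 1 is bounded by Theorem 2 and Lemma 6, and that of Step 3 by Theorems 2 and 5. □

## 7. Conclusions

For a symmetric positive definite matrix, the $2^n$ paths of centers carried by (1.2) are linked by an orthogonality relation. This relation limits their average speed, for every $q$ and at every $\mu$. As a result, on the average over the signs, the factor $\sqrt n$ in the number of linear systems can be replaced by $n^{3/8}$ times powers of $\log n$ and $\log\kappa$, including the search for an initial point.

The result counts linear systems, and we claim no better arithmetic bound for dense matrices. It gives no gain once $\log\kappa$ is of order $n^{1/4}$, and it does not cover the average over the solvable sign patterns of a linear program. We do not know whether the exponent $3/8$ is the best possible.

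## Appendix A. The role of symmetry

We show that (1.4) does not extend to the whole class treated in [9]. Let $m=\lfloor(n-1)/2\rfloor$ and $c=\lceil24+6\sqrt{\log n}\rceil$. Put $c_j=0$ for $j\le m$ and $c_j=c$ for $j>m$. Define the relation $y=Mx+q$ by

$$x_1-y_1=0,\qquad x_{j+1}-y_{j+1}=x_j+y_j+c_j\quad(1\le j<n). \tag{A.1}$$

Then $M$ is lower triangular, with $M_{jj}=1$ and $M_{jk}=2(-1)^{j-k}$ for $k<j$. Up to signs, it is Murty's matrix [16]. It is positive semi-definite, because $x^TMx=(\sum(-1)^jx_j)^2$. The entries of $M^{-1}$ are $0$, $1$ and $2$, so $\|M\|\,\|M^{-1}\|\le4n^2$.

**Theorem A.1.** *For this $M$ and $q$, the system* (1.2) *has exactly one solution for each sign pattern and each $\mu>0$. For uniformly distributed $\sigma$, we have $E\,v^\sigma(\mu)=\Omega(\sqrt{n/\log n})$ as $n\to\infty$, uniformly in $\mu\in[1,4]$.*

**Proof.** Put $s=\sqrt\mu$, $r_j=|x_j-y_j|$ and $a_j=(r_j^2+4s^2)^{1/2}$. A solution with signs $\sigma$ is characterized by (A.1) and $x_j+y_j=\sigma_ja_j$. These equations determine it recursively, and they give

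$$r_{j+1}=|a_j+\sigma_jc_j|,\qquad r_{m+1}=2s\sqrt m.$$

Fix $s\in[1,2]$, and let $n$ be so large that $r_{m+1}\ge2c$. Let $J$ be the first index in $[m+1,2m+1]$ with $r_J<2c$, or $2m+1$ if there is none. Put $R=\sum_{m<j<J}r_j^{-2}$.

For $m<j<J$ we have $r_{j+1}=a_j+\sigma_jc\ge c$, and

$$E[\log r_{j+1}\mid\sigma_1,\dots,\sigma_{j-1}]=\tfrac12\log(r_j^2+4s^2-c^2)\le\log r_j-\frac{c^2-16}{2r_j^2}.$$

Summing up to the stopping time $J$ gives

$$(c^2-16)\,ER\le2\log(4\sqrt m/c)\le\log m.$$

Hence $R>1$ has probability at most $1/32$.

The sum $V=\sum_{j=m+1}^{2m}\sigma_j$ is symmetric, with $EV^2=m$ and $EV^4\le3m^2$. By the Paley–Zygmund inequality, $V\le-\sqrt m/2$ has probability at least $3/32$. Thus, with probability at least $1/16$, both $R\le1$ and $V\le-\sqrt m/2$. Consider such a $\sigma$.

We have $r_J<2c$. Otherwise $J=2m+1$, and $a_j-r_j\le8/r_j$ would give the contradiction

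$$r_J\le4\sqrt m+cV+8\sqrt{mR}\le0.$$

Now keep $\sigma$ and the index $J$ fixed, and differentiate in $s$. Starting from $dr_{m+1}/ds=2\sqrt m$, we obtain for $m<j<J$

$$\frac{dr_{j+1}}{ds}=\frac1{a_j}\Big(r_j\frac{dr_j}{ds}+4s\Big)\ge\exp(-8/r_j^2)\,\frac{dr_j}{ds}.$$

Therefore $dr_J/ds\ge2\exp(-8)\sqrt m$. Finally, $r_J=2s\sinh|\theta_J|>0$ implies

$$s\,\frac{dr_J}{ds}=r_J+2a_J\,\mu\frac{d|\theta_J|}{d\mu}.$$

Since $r_J\le a_J\le2c+4$, we conclude that

$$v^\sigma(\mu)\ge\frac{\exp(-8)\sqrt m}{2c+4}-\frac12$$

with probability at least $1/16$. □
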